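\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Minimax Optimal Online Learning from\\ Discretely Observed Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study online learning for functional linear regression in a reproducing kernel Hilbert space when each of $n$ curves is seen only through $m\ge2$ noisy values at random points.
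A one-pass algorithm that knows nothing about the covariance attains a prediction error given by an explicit effective dimension.
This needs no eigenvalue decay and no alignment between kernel and covariance.
For Sobolev-type kernels the bound is locally minimax around every covariance function.
In contrast to the fully observed case, eigenvalue decay does not determine the rate: Brownian motion $\mathsf B(t)$ and $t^2\mathsf B(t)$ have different minimax exponents.
Under source and capacity conditions we find the minimax rates jointly in $n$ and $m$.
One pass attains them without saturation when the slope lies in the kernel space.
For rougher slopes there are up to two phase transitions, and a batch estimator is optimal.
Finally, for bounded $m$ and slopes in the kernel space, the capacity independent exponents of Mao and Guo are exactly minimax.
The last iterate attains them with a decaying regularization parameter, whereas without regularization no horizon-free step-size gives any uniform estimation rate.
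\end{abstract}

{\bf Keywords}: Functional linear model, Online learning, Sparse functional data, Reproducing kernel Hilbert spaces, Minimax rates.

\section{Introduction}

Consider the functional linear model
\begin{equation}\label{eq:model}
Y=\int_{\mathcal T}\beta^*(t)X(t)\,dt+\varepsilon
\end{equation}
on $\mathcal T=[0,1]^d$.
Here $X$ is a centered, jointly measurable random function with continuous covariance $C$, and $\beta^*\in\mathcal L^2(\mathcal T)$ is unknown.
Let $K\ne0$ be a Mercer kernel with reproducing kernel Hilbert space (RKHS) $\HK$, and let $L_K,L_C$ be the integral operators of $K,C$.
An estimator $\hat\beta$ is judged by its \emph{estimation error} $\|\hat\beta-\beta^*\|_K^2$ or by its \emph{excess prediction error} $\|\hat\beta-\beta^*\|_C^2$, where
$\|f\|_C^2=\E\ip fX_2^2=\ip f{L_Cf}_2$.

For fully observed curves, Cai and Yuan \cite{CY} showed that the eigenvalues of $L_K^{1/2}L_CL_K^{1/2}$ determine the minimax prediction rate, however $K$ and $C$ are aligned.
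Online algorithms were analyzed in \cite{Chen,GGS}.
Mao and Guo \cite{MG} added an explicit regularization term, which yields estimation rates with decaying step-sizes and no capacity assumption.
Each step of these algorithms integrates a whole curve.
In practice the $k$-th copy $(X_k,Y_k)$ of $(X,Y)$ supplies only $Y_k$ and the pairs
\begin{equation}\label{eq:data}
(t_{k,i},W_{k,i}),\qquad W_{k,i}=X_k(t_{k,i})+\delta_{k,i},\qquad i=1,\dots,m,
\end{equation}
and $m$ may be small.
We ask what replaces the criterion of Cai and Yuan for such data, and whether online learning can attain it.

Throughout, $m\ge2$ and the points $t_{k,i}$ are uniform on $\mathcal T$.
The errors $\varepsilon_k$ and $\delta_{k,i}$ are centered, with variances at most $\sigma^2>0$ and $\tau^2>0$.
Curves, points and errors are mutually independent, and the observations are identically distributed in $k$.
With $m'=\lfloor m/2\rfloor$, put
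\[
u_k=\frac1{m'}\sum_{i\le m'}W_{k,i}K(t_{k,i},\cdot),\qquad
v_k=\frac1{m-m'}\sum_{i>m'}W_{k,i}K(t_{k,i},\cdot).
\]
Given $X_k$, these are independent and both have mean $L_KX_k$.
We study the recursion
\begin{equation}\label{eq:alg}
\beta_1=0,\qquad \beta_{k+1}=\beta_k-\gamma_k\big[(\ip{\beta_k}{u_k}_K-Y_k)\,v_k+\lambda_k\beta_k\big],
\end{equation}
with step-sizes $\gamma_k>0$ and regularization parameters $\lambda_k\ge0$.
A step evaluates $\beta_k$ at $m'$ points and involves no integral or linear system.

The answer to our question involves, besides the usual effective dimension, the quantity $m^{-1}\Tr(L_C+\lambda L_K^{-1})^{-1}$, which depends on the alignment of $K$ and $C$.
Their sum controls the error of (\ref{eq:alg}) for every covariance, and it is locally unimprovable.
It also leads to the minimax rates under source conditions, and it shows that the regularization of \cite{MG} is necessary for the last iterate when the horizon is unknown.

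Section \ref{sec:main} states the results and Section \ref{sec:related} compares them with earlier work.
Section \ref{sec:prelim} gives the error decomposition.
The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}.
The Appendix contains the remaining proofs.

\section{Main Results}\label{sec:main}

Let $\kappa_1^2=\max_tK(t,t)$ and assume $C(t,t)\le\kappa_2^2$ for all $t$.
We regard $T=L_KL_C$, $S=L_K$ and $D=T+S/m$ as operators on $\HK$.
They are positive and of trace class, with $\ip f{Tf}_K=\|f\|_C^2$ and $\ip f{Sf}_K=\|f\|_2^2$.
The nonzero eigenvalues of $T$ are those of $L_K^{1/2}L_CL_K^{1/2}$.
For $\lambda>0$ define
\begin{equation}\label{eq:dims}
\cN(\lambda)=\Tr[(T+\lambda I)^{-1}T],\quad \cM(\lambda)=\Tr[(T+\lambda I)^{-1}S],\quad \cN_m(\lambda)=\cN(\lambda)+\frac{\cM(\lambda)}m .
\end{equation}
Let $\lambda_*(C)$ be the unique solution of
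\[
n\lambda=1+\cN_m(\lambda).
\]
The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $K,\kappa_2,\sigma,\tau$ and the constants named in the assumptions in force.
They never depend on $n$ or $m$, or otherwise on $C$ or $\beta^*$.
The only further condition on the law of $X$ is the kurtosis bound of \cite{CY,MG}.

\begin{assumption}\label{as:kurt}
For some $c\ge3$ and all $f\in\mathcal L^2(\mathcal T)$, $\E\ip fX_2^4\le c\|f\|_C^4$.
\end{assumption}

A \emph{Gaussian model} is one in which $X$, $\varepsilon$ and $\delta$ are Gaussian. It satisfies Assumption \ref{as:kurt}.

For $\lambda>0$, run (\ref{eq:alg}) with $\gamma_k=1/(n\lambda)$ and $\lambda_k=0$, and let $\bar\beta^\lambda$ be the average of $\beta_{k+1}$ over $n/2\le k\le n$.
To choose $\lambda$ we use the unbiased risk estimate
\[
\hE(f)=\frac1n\sum_{k=1}^n(\ip f{u_k}_K-Y_k)(\ip f{v_k}_K-Y_k).
\]
Fix $R>0$ and cut the stream into five blocks of length $\lfloor n/5\rfloor$.
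On each of the first four, compute $\bar\beta^\lambda$ for all $\lambda\in\{2^{-j}:0\le j\le\log_2n\}$, with the block length as horizon.
Let $\mathcal F$ consist of $0$ and the outputs with $\|\cdot\|_K\le2R$.
Let $\hat\beta^{\mathsf{ad}}$ minimize over $\mathcal F$ the estimate $\hE$ computed on the fifth block.
This procedure reads the data once, and its only inputs are $K$, $R$ and $n$.

\begin{theorem}\label{thm:adaptive}
Under Assumption \ref{as:kurt}, if $\|\beta^*\|_K\le R$ and $n\ge5$, then
\[
\E\|\hat\beta^{\mathsf{ad}}-\beta^*\|_C^2\lesssim\lambda_*(C).
\]
\end{theorem}

For fully observed curves, $\cN(\lambda)/n$ is the usual variance bound for prediction, and $\cM(\lambda)/n$ is the one for estimation in $\mathcal L^2$.
Discrete sampling thus moves a fraction $1/m$ of the estimation variance into the prediction error.
Since $\cM(\lambda)\le\kappa_1^2/\lambda$, it adds at most a term of order $(nm)^{-1/2}$ to $\lambda_*(C)$.

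The next condition is used only for lower bounds. Periodic Sobolev kernels satisfy it.

\begin{assumption}\label{as:kernel}
$\mathcal L^2(\mathcal T)$ has a uniformly bounded orthonormal basis $\{\phi_j\}$ with $L_K\phi_j=\rho_j\phi_j$, where $\rho_j$ is non-increasing and $\rho_j\asymp j^{-p}$ for some $p>1$.
\end{assumption}

\begin{theorem}\label{thm:local}
Let Assumption \ref{as:kernel} hold and let $R>0$.
Take any continuous covariance $C$ with $C(t,t)\le\kappa_2^2$, and put $\lambda=\lambda_*(C)$.
There is a continuous covariance $C'$ with $\max_tC'(t,t)\lesssim1$, $\lambda_*(C')\le6\lambda$ and
\begin{equation}\label{eq:neighbor}
\frac13\le\frac{\|f\|_{C'}^2+\lambda\|f\|_K^2}{\|f\|_C^2+\lambda\|f\|_K^2}\le2\qquad\text{for all }0\ne f\in\HK,
\end{equation}
such that in the Gaussian model with known covariance $C'$ and error variances $\sigma^2,\tau^2$,
\[
\inf_{\hat\beta}\sup_{\|\beta^*\|_K\le R}\E\|\hat\beta-\beta^*\|_{C'}^2\gtrsim\lambda_*(C).
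\]
The infimum is over all estimators, online or not.
\end{theorem}

Condition (\ref{eq:neighbor}) says that $C$ and $C'$ define the same loss on the unit ball of $\HK$, up to constants and up to the accuracy $\lambda$.
Theorem \ref{thm:adaptive} applies uniformly to all $C'$ with the three stated properties.
Hence the minimax risk over this neighborhood of $C$ has exact order $\lambda_*(C)$.
The following non-commuting family shows that $\lambda_*(C)$ can also be the exact order for a fixed covariance.

\begin{corollary}\label{cor:BM}
Let $d=1$, $\|f\|_K^2=\|f\|_2^2+\|f''\|_2^2$, and $X(t)=t^\zeta\mathsf B(t)$, where $\mathsf B$ is Brownian motion and $0\le\zeta\ne1$.
Let the errors be Gaussian with variances $\sigma^2,\tau^2$.
Then, with constants depending also on $\zeta$ and $R$, the eigenvalues of $T$ are of order $j^{-6}$, and
\[
\inf_{\hat\beta}\sup_{\|\beta^*\|_K\le R}\E\|\hat\beta-\beta^*\|_C^2\asymp n^{-6/7}+(nm)^{-\min\left\{\frac23,\frac{\zeta+3}{2\zeta+4}\right\}}.
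\]
The estimator $\hat\beta^{\mathsf{ad}}$ attains this rate.
\end{corollary}

So $\mathsf B(t)$ and $t^2\mathsf B(t)$ have the same rate when densely observed, but for bounded $m$ their rates are $n^{-2/3}$ and $n^{-5/8}$.

We turn to source conditions. They are those of \cite{MG}, with no upper limit on the exponent. Let $T_K=L_C^{1/2}L_KL_C^{1/2}$.

\begin{assumption}\label{as:source}
Either $0<\theta<1/2$ and $L_C^{1/2}\beta^*=T_K^\theta g$ with $\|g\|_2\le R$, or $\theta=r+1/2$ with $r\ge0$ and $\beta^*=T^rg$ with $\|g\|_K\le R$.
\end{assumption}

\begin{assumption}\label{as:cap}
For some $s,a\in(0,1]$, $B\ge1$ and all $\lambda>0$, $\cN(\lambda)\le B\lambda^{-s}$ and $\cM(\lambda)\le B\lambda^{-a}$.
\end{assumption}

The first bound is the usual capacity condition.
The second always holds with $a=1$ and $B\ge\kappa_1^2$, so $a=1$ is the case of no alignment assumption. Define
\[
\lambda_{n,m}=\max\Big\{n^{-\frac1{2\theta+s}},\ (nm)^{-\frac1{a+\max\{2\theta,s\}}},\ (nm^2)^{-\frac1{2a}}\Big\}\le1.
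\]
For $\lambda=\lambda_{n,m}$ each of the four terms of the following product is at most $n$, and one equals $n$:
\begin{equation}\label{eq:product}
n\le\Big(\lambda^{-2\theta}+\frac{\lambda^{-a}}m\Big)\Big(\lambda^{-s}+\frac{\lambda^{-a}}m\Big)\le4n.
\end{equation}

\begin{theorem}\label{thm:smooth}
Let Assumptions \ref{as:kurt}, \ref{as:source} and \ref{as:cap} hold with $\theta\ge1/2$.
Set $\lambda=(1+2B)\lambda_{n,m}/c_0$, where $c_0$ is given in Proposition \ref{prop:avg}. Then
\begin{align*}
\E\|\bar\beta^\lambda-\beta^*\|_C^2&\lesssim\lambda_{n,m}^{2\theta}\asymp n^{-\frac{2\theta}{2\theta+s}}+(nm)^{-\frac{2\theta}{2\theta+a}},\\
\E\|\bar\beta^\lambda-\beta^*\|_K^2&\lesssim\lambda_{n,m}^{2r}\asymp n^{-\frac{2r}{2r+1+s}}+(nm)^{-\frac{2r}{2r+1+a}}.
\end{align*}
\end{theorem}

These rates do not saturate and have no logarithmic factor.
For slopes outside $\HK$ we use a batch estimator.

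\begin{theorem}\label{thm:rough}
Let Assumptions \ref{as:kurt}, \ref{as:source} and \ref{as:cap} hold with $\theta<1/2$ and $2\theta\ne a$.
Let $\hat\beta$ minimize $\hE$ over the ball $\|f\|_K\le R\lambda_{n,m}^{\theta-1/2}$.
For each $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\|\hat\beta-\beta^*\|_C^2\lesssim\lambda_{n,m}^{2\theta}\asymp n^{-\frac{2\theta}{2\theta+s}}+(nm)^{-\frac{2\theta}{a+\max\{2\theta,s\}}}+(nm^2)^{-\frac\theta a},
\]
where the constant also depends on $\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{as:kernel} hold, and let $\theta,R>0$, $0<s<1/(p+1)$ and $1-s(p-1)\le a\le1$.
Let $B$ and $\kappa_2$ exceed a constant depending on $K,s,a$.
For all $n,m$ and every estimator $\hat\beta$, there is a Gaussian model satisfying Assumptions \ref{as:source} and \ref{as:cap} in which, with probability at least $1/7$,
\[
\|\hat\beta-\beta^*\|_C^2\gtrsim\lambda_{n,m}^{2\theta}\qquad\text{and}\qquad\|\hat\beta-\beta^*\|_K^2\gtrsim\lambda_{n,m}^{2\theta-1}.
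\]
\end{theorem}

Thus Theorems \ref{thm:smooth} and \ref{thm:rough} are minimax optimal.
When $2\theta<a$ and $2\theta\ne s$, there are two phase transitions.
As $m$ grows, the rate is set first by the number $nm^2$ of pairs of measurements, then by the number $nm$ of measurements, and finally by the number $n$ of curves.

The range of $(s,a)$ in Theorem \ref{thm:lower} is essentially the whole meaningful range.
The exponent $s=1/(p+1)$ is valid for every covariance, by (\ref{eq:NM}) below.
The case $a<1-s(p-1)$ cannot occur.
Indeed, $\lambda\cM(\lambda)=\sum_j\rho_j(1-\pi_j)$, where the $\pi_j\in[0,1]$ are the diagonal entries of $T(T+\lambda I)^{-1}$ in the basis $\{\sqrt{\rho_j}\phi_j\}$.
They sum to $\cN(\lambda)$, so $\lambda\cM(\lambda)\ge\sum_{j>\lceil\cN(\lambda)\rceil}\rho_j\gtrsim\lambda^{s(p-1)}$ for $\lambda\le1$.

Now let $m$ be bounded, $a=1$ and $\theta\ge1/2$.
However small $s$ is, the minimax rates are $n^{-2\theta/(2\theta+1)}$ and $n^{-r/(r+1)}$.
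These are the capacity independent exponents obtained in \cite{MG} for fully observed curves.
Our last result concerns the last iterate when $n$ is not known in advance.

\begin{theorem}\label{thm:last}
{\rm(a)} Let Assumptions \ref{as:kurt} and \ref{as:source} hold with $\theta=r+1/2$ and $0\le r\le1$.
Put $\eta_k=\eta k^{-2\theta/(2\theta+1)}$, where the constant $\eta>0$ is given in the proof, and take $\gamma_k=k\eta_k/(k+1)$ and $\lambda_k=1/(k\eta_k)$.
Then for all $n\ge1$,
\[
\E\|\beta_{n+1}-\beta^*\|_K^2\lesssim n^{-\frac r{r+1}},\qquad\text{and, if }\theta\le1,\qquad\E\|\beta_{n+1}-\beta^*\|_C^2\lesssim n^{-\frac{2\theta}{2\theta+1}}.
\]
{\rm(b)} Let $\lambda_k=0$, and let $\{\gamma_k\}$ be any deterministic positive sequence.
For each $n$ there is a Gaussian model with $\beta^*=0$ and $T$ of rank one, $\|T\|\le1$, in which
\[
\E\|\beta_{n+1}-\beta^*\|_K^2\gtrsim\frac{\gamma_1^2}m\qquad\text{and}\qquad\E\|\beta_{n+1}-\beta^*\|_C^2\gtrsim\frac{\min\{\gamma_1,\gamma_1^2\}}{m\sqrt n}.
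\]
\end{theorem}

The models in (b) satisfy Assumptions \ref{as:source} and \ref{as:cap} for all $\theta$ and $s$, with $a=1$.
So for bounded $m$ the unregularized last iterate has no uniform estimation rate, and its prediction rate saturates at $\theta=1/2$.
The bound on $\cN(\lambda)$, which relieves both problems for fully observed curves \cite{GGS}, no longer helps.

\section{Related Work}\label{sec:related}

The RKHS approach to (\ref{eq:model}) is due to Yuan and Cai \cite{YC,CY}.
The online results of \cite{Chen,GGS,MG} all assume fully observed curves.
For discrete data, Yao, M\"uller and Wang \cite{YMW} introduced pooled estimators in the sparse case.
Crambes, Kneip and Sarda \cite{CKS} analyzed a noise-corrected smoothing spline on a dense grid.
Zhou, Yao and Zhang \cite{ZYZ} obtained rates for principal component methods under dense designs, and Liu and Shi \cite{LS} treated spectral algorithms with noiseless values on a grid.

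The closest work is that of Yan and Yao \cite{YY}, who proved that a batch ridge estimator based on pooled measurements is minimax optimal from sparse to dense designs.
In the basic aligned case, with eigenvalues $j^{-2r_b}$ for $L_K$ and $j^{-2r_c}$ for $L_C$, their transition is at $m\asymp n^{2r_c/(2r_b+2r_c+1)}$.
This corresponds to $\theta=1/2$, $s=1/(2r_b+2r_c)$ and $a=(2r_c+1)s$ above, and we claim no novelty for two-term power-law rates at $\theta=1/2$.
What is added here is the locally sharp bound for an arbitrary covariance, its adaptive attainment in one pass, the minimax rates along the source scale with their second phase transition, and the role of regularization.

Several of our tools are known.
Two independent samples were used to form an unbiased gradient in learning with partially observed attributes \cite{CSS}.
Loh and Wainwright \cite{LW} minimized a corrected, possibly nonconvex, quadratic loss over a ball.
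Averaging and tail averaging in an RKHS were analyzed in \cite{DB,MNR}.
Decaying regularization was studied by Tarr\`es and Yao \cite{TY}, and the schedule in Theorem \ref{thm:last}(a) is of the type used by Griebel and Oswald \cite{GO}.
The lower estimate for an empirical quadratic form in Theorem \ref{thm:rough} follows the small-ball idea \cite{Men}.
The minimax bounds use Assouad's method \cite{Tsy}.

We end with the limits of the results.
First, $C'$ in Theorem \ref{thm:local} depends on $n$ and $m$, and an individual covariance, for instance one of finite rank, may allow a rate faster than $\lambda_*(C)$.
Second, Theorems \ref{thm:smooth}, \ref{thm:rough} and \ref{thm:last}(a) use the exponents for tuning.
Third, the estimator in Theorem \ref{thm:rough} is not online, and its proof loses a logarithm at $2\theta=a$.
Fourth, when $2\theta<a$ the least favorable slopes in Theorem \ref{thm:lower} have growing $\mathcal L^2$ norm, which Assumption \ref{as:source} permits. We do not determine the rate under an additional bound on $\|\beta^*\|_2$.
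Finally, Theorem \ref{thm:last}(b) answers the question of capacity independent unregularized estimation in \cite{GGS,MG} only for the data (\ref{eq:data}).

\section{Error Decomposition and Preliminary Results}\label{sec:prelim}

Write $\|f\|_\lambda^2=\|f\|_C^2+\lambda\|f\|_K^2$ and $P_\lambda=(T+\lambda I)^{-1/2}$.
We use freely that $\|f\|_C\le\kappa_2\|f\|_2\le\kappa_1\kappa_2\|f\|_K$ and $\Tr D\le\kappa_3:=\kappa_1^2(\kappa_2^2+1)$.
If $\{f_j\}$ is an orthonormal basis of $(\HK,\|\cdot\|_\lambda)$, then
\begin{equation}\label{eq:basis}
\cN(\lambda)=\sum_j\|f_j\|_C^2,\qquad\cM(\lambda)=\sum_j\|f_j\|_2^2,\qquad\cN_m(\lambda)=\sum_j\ip{f_j}{Df_j}_K.
\end{equation}
The first lemma shows that $D$ dominates the covariance of the gradient noise.
It is proved in the Appendix. We drop the index $k$.

\begin{lemma}\label{lem:moment}
Under Assumption \ref{as:kurt}, for all $f,h\in\HK$,
\begin{align}
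\E\big[(\ip fu_K-Y)^2\ip hv_K^2\big]&\lesssim\big(1+\|f-\beta^*\|_C^2+\|f\|_2^2/m\big)\ip h{Dh}_K,\label{eq:m1}\\
\E\big[\ip fu_K^2\ip hv_K^2\big]&\lesssim\ip f{Df}_K\ip h{Dh}_K,\label{eq:m2}\\
\E\big(\ip fu_K\ip hv_K-\ip fX_2\ip hX_2\big)^2&\lesssim\big(\|f\|_2^2\ip h{Dh}_K+\|h\|_2^2\ip f{Df}_K\big)/m.\label{eq:m3}
\end{align}
The same bounds hold with $u$ and $v$ exchanged.
\end{lemma}

Suppose that Assumption \ref{as:source} holds with $\theta\ge1/2$, so that $\|\beta^*\|_K\lesssim1$.
With $\cB_k=T(\beta_k-\beta^*)-(\ip{\beta_k}{u_k}_K-Y_k)v_k$, the recursion (\ref{eq:alg}) reads
\begin{equation}\label{eq:rec}
\beta_{k+1}-\beta^*=[I-\gamma_k(T+\lambda_kI)](\beta_k-\beta^*)-\gamma_k\lambda_k\beta^*+\gamma_k\cB_k.
\end{equation}
The $\cB_k$ are martingale differences, because $u_k$, $v_k$ and $Y_k$ are independent given $X_k$.
They are square integrable by (\ref{eq:m1}) and induction.
Put $e_k=\beta_k-\E\beta_k$.

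\begin{lemma}\label{lem:noise}
In this setting there is a constant $c_1\ge1$ such that, whenever $\|\E\beta_k-\beta^*\|_K\le\|\beta^*\|_K$ and $\E\|e_k\|_K^2\le1$, every deterministic bounded self-adjoint operator $A$ satisfies
$\E\|A\cB_k\|_K^2\le c_1\Tr(A^2D)$.
\end{lemma}
\begin{proof}
The hypotheses give $\E\|\beta_k\|_K^2\lesssim1$.
A conditional variance is at most the conditional second moment, so (\ref{eq:m1}) gives $\E\ip{\cB_k}h_K^2\le c_1\ip h{Dh}_K$.
Sum this over $h=Ah_j$, where $\{h_j\}$ is an orthonormal basis of $\HK$.
\end{proof}

\begin{proposition}\label{prop:avg}
Let Assumptions \ref{as:kurt} and \ref{as:source} hold with $\theta\ge1/2$, and put $c_0=\min\{1/(2c_1),1/\kappa_3\}$.
If $1+\cN_m(\lambda)\le c_0n\lambda$, then
\[
\|\E\bar\beta^\lambda\|_K\le\|\beta^*\|_K,\qquad\|\E\bar\beta^\lambda-\beta^*\|_\lambda^2\lesssim\lambda^{2\theta},\qquad\E\|\bar\beta^\lambda-\E\bar\beta^\lambda\|_\lambda^2\le\frac{16c_1\cN_m(\lambda)}n.
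\]
\end{proposition}
\begin{proof}
The step-size $\gamma=1/(n\lambda)$ satisfies $\gamma\le c_0$ and $\gamma\cN_m(\lambda)\le c_0$. In particular $\gamma\|T\|\le1$.
By (\ref{eq:rec}),
\[
\E\beta_{k+1}=[I-(I-\gamma T)^k]\beta^*,\qquad e_{k+1}=\gamma\sum_{i=1}^k(I-\gamma T)^{k-i}\cB_i.
\]
This gives the first claim.
For $k\ge n/2$ and $0\le x\le\|T\|$ we have $(1-\gamma x)^{2k}\le e^{-x/\lambda}$.
So the squared bias is at most $R^2\sup_{x\ge0}(x+\lambda)x^{2r}e^{-x/\lambda}\lesssim\lambda^{2\theta}$.

On the spectrum of $T$,
\[
\varphi(x):=\gamma\sum_{j=0}^{n-1}(1-\gamma x)^j\le\min\Big\{\frac1x,\frac1\lambda\Big\}\le\frac2{x+\lambda}.
\]
Suppose $k\le n$ and $\E\|e_i\|_K^2\le1$ for all $i\le k$.
Orthogonality of martingale differences and Lemma \ref{lem:noise} give
\[
\E\|e_{k+1}\|_K^2\le c_1\gamma\Tr[\varphi(T)D]\le2c_1\gamma\cN_m(\lambda)\le1.
\]
As $e_1=0$, Lemma \ref{lem:noise} therefore applies at every step.
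The average has at least $n/2$ terms, so $\bar\beta^\lambda-\E\bar\beta^\lambda=\sum_{i\le n}\varphi_i(T)\cB_i$ with $0\le\varphi_i\le2\varphi/n$. Hence
\[
\E\|\bar\beta^\lambda-\E\bar\beta^\lambda\|_\lambda^2\le c_1\sum_{i\le n}\Tr[(T+\lambda I)\varphi_i(T)^2D]\le16c_1\cN_m(\lambda)/n.\qedhere
\]
\end{proof}

Next we expand the empirical risk. For $f,h\in\HK$,
\begin{equation}\label{eq:expand}
\hE(f+h)-\hE(f)=\ip{\hat Th}h_K+\ip{\hat g_f}h_K,
\end{equation}
where
\[
\hat Th=\frac1n\sum_k\ip h{u_k}_Kv_k,\qquad\hat g_f=\frac1n\sum_k\big[(\ip f{u_k}_K-Y_k)v_k+(\ip f{v_k}_K-Y_k)u_k\big].
\]
We have $\E\hat T=T$ and $\E\hat g_f=2L_KL_C(f-\beta^*)$.
Let $\tilde Th=n^{-1}\sum_k\ip h{X_k}_2L_KX_k$ be the empirical operator of the unobserved curves.

\begin{lemma}\label{lem:emp}
Under Assumption \ref{as:kurt}, for $\mu>0$ and deterministic $f\in\HK$,
\begin{align*}
\E\|P_\mu(\hat g_f-\E\hat g_f)\|_K^2&\lesssim\big(1+\|f-\beta^*\|_C^2+\|f\|_2^2/m\big)\cN_m(\mu)/n,\\
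\E\|P_\mu(\hat T-T)\|_{\rm HS}^2&\lesssim\cN_m(\mu)/n,\\
\E\|P_\mu(\hat T-\tilde T)P_\mu\|_{\rm HS}^2&\lesssim\cM(\mu)\cN_m(\mu)/(nm).
\end{align*}
\end{lemma}
\begin{proof}
Each quantity is an average of $n$ independent centered terms.
Let $\{h_j\}$ be an orthonormal basis of $\HK$. Then $f_j=P_\mu h_j$ form an orthonormal basis for $\|\cdot\|_\mu$.
Sum (\ref{eq:m1}) over $h=f_j$, sum (\ref{eq:m2}) over $(f,h)=(h_i,f_j)$, and sum (\ref{eq:m3}) over $(f,h)=(f_i,f_j)$.
Then apply (\ref{eq:basis}) and $\Tr D\le\kappa_3$.
\end{proof}

For rough slopes we compare with the regularizing function $\beta_\lambda=(T+\lambda I)^{-1}L_KL_C\beta^*$.
The following estimates are proved in the Appendix.

\begin{lemma}\label{lem:ridge}
Under Assumptions \ref{as:source} and \ref{as:cap} with $\theta<1/2$ and $2\theta\ne a$, for $0<\lambda\le1$,
\[
\|\beta_\lambda-\beta^*\|_C\le R\lambda^\theta,\qquad\|\beta_\lambda\|_K\le R\lambda^{\theta-1/2},\qquad\|\beta_\lambda\|_2^2\lesssim1+\lambda^{2\theta-a}.
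\]
\end{lemma}

\section{Analysis for the Prediction and Estimation Errors}\label{sec:upper}

\noindent\textbf{Proof of Theorem \ref{thm:adaptive}.}
Write $\lambda=\lambda_*(C)\ge1/n$. Each block has length at least $n/9$.

We first treat the selection step.
Compute $\hE$, $\hat T$ and $\hat g_{\beta^*}$ on the fifth block, and put
$\Gamma=\|P_\lambda\hat g_{\beta^*}\|_K+3R\|P_\lambda(\hat T-T)\|_{\rm HS}$.
Since $\E\hat g_{\beta^*}=0$, Lemma \ref{lem:emp} gives $\E\Gamma^2\lesssim\lambda$.
If $\|f\|_K\le2R$ and $h=f-\beta^*$, then by (\ref{eq:expand})
\[
\big|\hE(f)-\hE(\beta^*)-\|h\|_C^2\big|\le\Gamma\|h\|_\lambda\le\tfrac12\big(\|h\|_C^2+9R^2\lambda+\Gamma^2\big).
\]
Consequently
\[
\|\hat\beta^{\mathsf{ad}}-\beta^*\|_C^2\le3\min_{f\in\mathcal F}\|f-\beta^*\|_C^2+18R^2\lambda+2\Gamma^2.
\]

It remains to show that the minimum has expectation $\lesssim\lambda$.
If $9\lambda/c_0>1$, the candidate $0$ suffices.
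Otherwise let $\mu_0$ be the smallest grid point with $\mu_0\ge9\lambda/c_0$, so that $\mu_0\asymp\lambda$.
Put $\mu_i=2^i\mu_0$ for $0\le i\le L$, where $\mu_L=1$.
Proposition \ref{prop:avg} with $\theta=1/2$ applies to each $\mu_i$ on each block, because $1+\cN_m(\mu_i)\le n\lambda$.
Together with Markov's inequality it gives
\[
\E\|\bar\beta^{\mu_i}-\beta^*\|_C^2\lesssim\mu_i,\qquad
\mathbb P(\|\bar\beta^{\mu_i}\|_K>2R)\le R^{-2}\E\|\bar\beta^{\mu_i}-\E\bar\beta^{\mu_i}\|_K^2\lesssim2^{-i}.
\]
At level $i$ consider two outputs: those of blocks 1 and 2 if $i$ is even, and those of blocks 3 and 4 if $i$ is odd.
Let $\ell_i$ be the sum of their excess prediction errors, and let $F_i$ be the event that both have norm above $2R$.
Then $\mathbb P(F_i)\lesssim4^{-i}$, and $\ell_i$ is independent of $F_{i-1}$.
Considering the first level at which $F_i$ fails, we get
\[
\min_{f\in\mathcal F}\|f-\beta^*\|_C^2\le\ell_0+\sum_{i=1}^L\ell_i\mathbf 1_{F_{i-1}}+\|\beta^*\|_C^2\mathbf 1_{F_L}.
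\]
The expectation of the right side is $\lesssim\mu_0\sum_{i\ge0}2^i4^{-i}+\mu_0^2\lesssim\lambda$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:smooth}.}
By (\ref{eq:product}) and the sentence before it, each of $1$, $\lambda_{n,m}^{-s}$ and $\lambda_{n,m}^{-a}/m$ is at most $n\lambda_{n,m}^{2\theta}$.
Since $\lambda\ge\lambda_{n,m}$ and $2\theta\ge1$,
\[
1+\cN_m(\lambda)\le(1+2B)n\lambda_{n,m}^{2\theta}\le c_0n\lambda.
\]
Proposition \ref{prop:avg} gives $\E\|\bar\beta^\lambda-\beta^*\|_\lambda^2\lesssim\lambda_{n,m}^{2\theta}$, which contains both bounds.
The two-term expressions follow from $2\theta\ge\max\{s,a\}$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:rough}.}
Write $\lambda=\lambda_{n,m}$ and $R_\lambda=R\lambda^{\theta-1/2}$.
A minimizer exists, since $\hE(f)$ depends only on a finite-dimensional projection of $f$.
By Lemma \ref{lem:ridge}, $\beta_\lambda$ is feasible, so $h=\hat\beta-\beta_\lambda$ has $\|h\|_K\le2R_\lambda$.
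Let $\mu=A\lambda$, with $A\ge1$ to be chosen, and define
\begin{gather*}
\Gamma_1=\|P_\mu(\hat g_{\beta_\lambda}-\E\hat g_{\beta_\lambda})\|_K,\qquad\Gamma_2=\|P_\mu(\hat T-\tilde T)P_\mu\|_{\rm HS},\\
\Gamma_3=\sup_{\|f\|_\mu\le1}\Big(\E|\ip fX_2|-\frac1n\sum_k|\ip f{X_k}_2|\Big)\ge0.
\end{gather*}
Since $\E\hat g_{\beta_\lambda}=-2\lambda\beta_\lambda$, minimality and (\ref{eq:expand}) give
\begin{equation}\label{eq:basic}
\ip{\hat Th}h_K\le\Gamma_1\|h\|_\mu+4\lambda R_\lambda^2.
\end{equation}
By Lemmas \ref{lem:emp} and \ref{lem:ridge} and by (\ref{eq:product}),
\[
\lambda^{-2\theta}\E\Gamma_1^2+\E\Gamma_2^2\lesssim\frac1n\Big(\lambda^{-2\theta}+\frac{\lambda^{-a}}m\Big)\cN_m(\mu)\lesssim A^{-\min\{s,a\}}.
\]
Let $\xi_k$ be independent random signs.
Symmetrization and contraction \cite{LT} give
\[
\E\Gamma_3\le2\,\E\sup_{\|f\|_\mu\le1}\frac1n\sum_k\xi_k\ip f{X_k}_2\le2\sqrt{\cN(\mu)/n}\lesssim A^{-s/2}.
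\]
By Markov's inequality we can fix $A$, depending on $\epsilon$ but not on $n$ or $m$, so that with probability at least $1-\epsilon$,
\[
\Gamma_1\le\lambda^\theta,\qquad\Gamma_2\le\frac1{16c},\qquad\Gamma_3\le\frac1{2\sqrt{2c}}.
\]

Work on this event.
If $\|h\|_C^2\le4\mu R_\lambda^2=4AR^2\lambda^{2\theta}$, we have the required bound on $h$.
Otherwise $\|h\|_\mu^2\le2\|h\|_C^2$.
H\"older's inequality and Assumption \ref{as:kurt} give $\E|\ip fX_2|\ge c^{-1/2}\|f\|_C$ for every fixed $f$. Therefore
\[
\ip{\tilde Th}h_K^{1/2}\ge\frac1n\sum_k|\ip h{X_k}_2|\ge c^{-1/2}\|h\|_C-\Gamma_3\|h\|_\mu\ge\frac{\|h\|_C}{2\sqrt c},
\]
and $\ip{\hat Th}h_K\ge\ip{\tilde Th}h_K-\Gamma_2\|h\|_\mu^2\ge\|h\|_C^2/(8c)$.
Now (\ref{eq:basic}) yields $\|h\|_C^2/(8c)\le\sqrt2\lambda^\theta\|h\|_C+4R^2\lambda^{2\theta}$.
In both cases $\|h\|_C\lesssim\lambda^\theta$, and Lemma \ref{lem:ridge} finishes the proof. \qed

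\medskip
\noindent\textbf{Proof of Theorem \ref{thm:last}(a).}
Take $\eta=\min\{\kappa_3^{-1},(c_1\kappa_3)^{-1/2}\}$, and put $z_k=k(\beta_k-\beta^*)$.
Then (\ref{eq:rec}) becomes $z_{k+1}=(I-\eta_kT)z_k-\beta^*+k\eta_k\cB_k$, with $z_1=-\beta^*$.
Writing $\omega_{i+1}^n(x)=\prod_{j=i+1}^n(1-\eta_jx)$, we obtain
\[
\beta_{n+1}-\beta^*=-\frac1{n+1}\sum_{i=0}^n\omega_{i+1}^n(T)\beta^*+\frac1{n+1}\sum_{i=1}^ni\eta_i\,\omega_{i+1}^n(T)\cB_i.
\]
On the spectrum of $T$ we have $0\le\omega_{i+1}^n(x)\le(1-\eta_nx)^{n-i}$.
So the function of $T$ multiplying $-\beta^*$ lies between $0$ and $\min\{1,\lambda_n/x\}$.
The bias thus has $K$-norm at most $\min\{\|\beta^*\|_K,R\lambda_n^r\}$, and, if $\theta\le1$, $C$-norm at most $R\lambda_n^\theta$.

Since $i\eta_i\le n\eta_n$, we also have
\[
\frac1{(n+1)^2}\sum_{i=1}^n\big(i\eta_i\,\omega_{i+1}^n(x)\big)^2\le\min\Big\{n\eta_n^2,\frac{\eta_n}x\Big\}.
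\]
If $\E\|e_i\|_K^2\le1$ for $i\le n$, Lemma \ref{lem:noise} gives
\[
\E\|e_{n+1}\|_K^2\le c_1\kappa_3n\eta_n^2\le1,\qquad\E\|e_{n+1}\|_C^2\le c_1\kappa_3\eta_n.
\]
By induction these bounds hold for all $n$.
Finally, $\lambda_n^{2r}\asymp n\eta_n^2\asymp n^{-r/(r+1)}$ and $\lambda_n^{2\theta}\asymp\eta_n\asymp n^{-2\theta/(2\theta+1)}$. \qed

\section{Analysis for the Lower Bounds}\label{sec:lower}

We use Assouad's lemma in the following form. Below, $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:assouad}
Let $\mathbb P_\omega$, $\omega\in\{\pm1\}^J$, be laws of the data whose Kullback--Leibler divergence is at most $1/2$ whenever the indices differ in one coordinate.
For any estimator $\hat\omega$ and numbers $\alpha_j>0$, there is an $\omega$ with
\[
\mathbb P_\omega\Big(\sum_j\alpha_j^2\mathbf 1\{\hat\omega_j\ne\omega_j\}\ge\frac18\sum_j\alpha_j^2\Big)\ge\frac17.
\]
\end{lemma}
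\begin{proof}
By Pinsker's inequality, neighboring laws are within $1/2$ in total variation.
Under the uniform prior each coordinate is therefore misjudged with probability at least $1/4$.
The weighted fraction of errors lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$.
\end{proof}

The next proposition keeps the covariance fixed and varies the slope.

\begin{proposition}\label{prop:known}
Consider the Gaussian model with covariance $C$ and error variances $\sigma^2,\tau^2$.
Let $\ip{f_i}{L_Cf_j}_2=\mathbf 1\{i=j\}$ for $i,j\le J$, put $q_j=\|L_Cf_j\|_2^2$ and $w_j=1+1/(mq_j)$, and let $\Lambda>0$.
For every estimator $\hat\beta$ there is $\beta^*=\sum_jb_jf_j$ with $|b|^2\le\Lambda$ such that, with probability at least $1/7$,
\[
\|\hat\beta-\beta^*\|_C^2\ge|\hat b-b|^2\gtrsim\min\Big\{\Lambda,\frac1n\sum_jw_j\Big\},
\]
where $\hat b_j=\ip{\hat\beta}{L_Cf_j}_2$. The constant depends only on $\sigma$ and $\tau$.
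\end{proposition}
\begin{proof}
The first inequality is Bessel's.
Take $b_j=\omega_j\alpha_j$ and consider a change of $\omega_j$ alone.
Put $g_j=L_Cf_j$ and $Z_j=\ip{f_j}X_2$.
The process $X-Z_jg_j$ is independent of $Z_j$ and determines all $Z_i$ with $i\ne j$.
Revealing it can only increase the divergence, and it reduces one observation to
\[
t_i,\qquad W_i'=Z_jg_j(t_i)+\delta_i\quad(i\le m),\qquad Y'=\omega_j\alpha_jZ_j+\varepsilon.
\]
The law of $(t,W')$ does not involve $\omega$.
Given $(t,W')$, the variable $Y'$ is Gaussian with mean $\omega_j\alpha_j\hat Z$, where $\hat Z=\E[Z_j\mid t,W']$.
Its variance is at least $\sigma^2$ and does not involve $\omega$.
With $G=\sum_ig_j(t_i)^2$ we have $\E[\hat Z^2\mid t]=G/(G+\tau^2)$ and $\E G=mq_j$.
So the divergence for $n$ curves is at most
\[
2n\alpha_j^2\sigma^{-2}\min\{1,mq_j/\tau^2\}\lesssim n\alpha_j^2/w_j.
\]
Choose $\alpha_j^2=w_j\min\{c'/n,\Lambda/\sum_iw_i\}$ with a small constant $c'$.
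Lemma \ref{lem:assouad}, applied to the signs of the $\hat b_j$, gives the claim.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:local}.}
Note that $\lambda\le1+\kappa_3$, so $N=\lceil\lambda^{-1/(p+1)}\rceil\asymp\lambda^{-1/(p+1)}$.
The embedding of $(\HK,\|\cdot\|_\lambda)$ in $\mathcal L^2$ is compact and injective.
Hence there are $\mathcal L^2$-orthonormal functions $\psi_j\in\HK$ and numbers $0<q_1\le q_2\le\cdots$ such that $f_j=\psi_j/\sqrt{q_j}$ form an orthonormal basis for $\|\cdot\|_\lambda$.

\emph{Step 1: the first $N$ directions carry the effective dimension.}
The functions in $\operatorname{span}\{\phi_1,\dots,\phi_{2N}\}$ that are orthogonal to the first $N$ eigenfunctions of $L_C$ form a space of dimension at least $N$.
On it, $\|f\|_\lambda^2\le(\kappa_2^2/N+\lambda/\rho_{2N})\|f\|_2^2$, because $\Tr L_C\le\kappa_2^2$.
The min--max principle thus gives $q_N\lesssim1/N$.
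It also gives $q_j\ge\lambda/\rho_j$, since $\|f\|_\lambda^2\ge\lambda\|f\|_K^2$. Therefore
\[
\sum_{j>N}q_j^{-1}\lesssim N^{1-p}/\lambda\lesssim N^2\lesssim\sum_{j\le N}q_j^{-1}.
\]
By (\ref{eq:basis}) and $\sum_j\|\psi_j\|_C^2\le\kappa_2^2$,
\begin{equation}\label{eq:NM}
\cM(\lambda)\lesssim\sum_{j\le N}q_j^{-1},\qquad\cN(\lambda)\le N+\kappa_2^2/q_{N+1}\lesssim N.
\end{equation}
Put $J=\min\{N,\lfloor n\lambda\rfloor\}\ge1$, and recall that $n\lambda=1+\cN_m(\lambda)$.
For either value of $J$,
\begin{equation}\label{eq:mass}
\sum_{j\le J}\Big(1+\frac1{mq_j}\Big)\gtrsim n\lambda.
\end{equation}

\emph{Step 2: construction of $C'$.}
Let $\Pi$ be the $\mathcal L^2$-projection onto $E=\operatorname{span}\{\psi_1,\dots,\psi_J\}$.
Let $X$ be Gaussian with covariance $C$, and let the $Z_j$ be independent standard normal variables, independent of $X$.
Define $C'$ as the covariance of
\[
X'=X-\Pi X+\sum_{j\le J}\sqrt{q_j}Z_j\psi_j.
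\]
It is continuous.
For $f\in E$ we have $\lambda\|f\|_K^2\le q_N\|f\|_2^2$.
Expanding $f$ in the bounded basis $\{\phi_j\}$ and splitting the series at $N$ gives
\[
\|f\|_\infty^2\lesssim N\|f\|_2^2+N^{1-p}\|f\|_K^2\lesssim N\|f\|_2^2.
\]
So $\sum_{j\le J}\psi_j(t)^2\lesssim N$ and $\sum_{j\le J}q_j\psi_j(t)^2\lesssim1$.
The last sum also bounds the variance of $(\Pi X)(t)$, which equals $\|\sum_{j\le J}\psi_j(t)\psi_j\|_C^2$.
Hence $C'(t,t)\lesssim1$.

The projection $\Pi$ is orthogonal for $\|\cdot\|_\lambda$ as well. Thus
\[
\|f\|_{C'}^2=\|\Pi f\|_\lambda^2+\|f-\Pi f\|_C^2,\qquad\|f\|_\lambda^2=\|f\|_{C'}^2+\lambda\|f-\Pi f\|_K^2.
\]
Since $\lambda\|f-\Pi f\|_K^2\le2\lambda\|f\|_K^2+2\|f\|_{C'}^2$, we obtain (\ref{eq:neighbor}).
Let primes denote the quantities belonging to $C'$.
Then $(T'+\lambda I)^{-1}\preceq3(T+\lambda I)^{-1}$, and so
\[
1+\cN_m'(\lambda)\le1+3\sum_j\big(\|f_j\|_{C'}^2+\|f_j\|_2^2/m\big)\le1+3J+3\cN_m(\lambda)\le6n\lambda.
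\]
As $\cN_m'$ is decreasing, $\lambda_*(C')\le6\lambda$.

\emph{Step 3: the lower bound.}
For $j\le J$ we have $L_{C'}f_j=\sqrt{q_j}\psi_j$.
Apply Proposition \ref{prop:known} to $C'$ and $f_1,\dots,f_J$, with $\Lambda=R^2\lambda$.
The slopes used there satisfy $\lambda\|\beta^*\|_K^2\le|b|^2\le R^2\lambda$, and (\ref{eq:mass}) completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
Write $\lambda=\lambda_{n,m}$ and put
\[
j_0=\big\lceil\lambda^{-\frac{1-a}p}\big\rceil\le M=\big\lceil\lambda^{-\frac{1-a}{p-1}}\big\rceil\le N=\lceil\lambda^{-s}\rceil.
\]
Let $\mathcal I$ consist of $j_0$ and the integers in $(M,2M]\cup(N,2N]$.
For $j\in\mathcal I$ put $q_j=\lambda/\rho_j$ and $w_j=1+1/(mq_j)$. Then
\begin{equation}\label{eq:block}
|\mathcal I|\asymp\lambda^{-s},\qquad q_{j_0}^{-1}\asymp\sum_{j\in\mathcal I}q_j^{-1}\asymp\lambda^{-a},\qquad w:=\sum_{j\in\mathcal I}w_j\asymp\lambda^{-s}+\frac{\lambda^{-a}}m.
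\end{equation}

\emph{Step 1: a family of admissible models.}
Let $V\sim N(0,\Sigma)$ in $\mathbb R^{\mathcal I}$ with $\frac12I\preceq\Sigma\preceq2I$.
Let the $Z_j$ be independent standard normal variables, independent of $V$, and set
\[
X=X^0+\sum_{j\in\mathcal I}\sqrt{q_j}V_j\phi_j,\qquad X^0=\sum_{j\notin\mathcal I}\Big(\frac{j^{-1/s}}{\rho_j}\Big)^{1/2}Z_j\phi_j,\qquad\beta^*=\sum_{j\in\mathcal I}\frac{b_j\phi_j}{\sqrt{q_j}}.
\]
Since $s(p+1)<1$, the covariance is continuous and $C(t,t)\lesssim\sum_jj^{p-1/s}+\lambda N^{p+1}\lesssim1$.
In the orthonormal basis $\{\sqrt{\rho_j}\phi_j\}$ of $\HK$, the operator $S$ is $\operatorname{diag}(\rho_j)$.
The operator $T$ is block diagonal, equal to $\lambda\Sigma$ on $\mathcal I$ and to $\operatorname{diag}(j^{-1/s})$ elsewhere.
For $0<\mu\le1$ this gives
\begin{align*}
\cN(\mu)&\le\sum_j\frac1{1+\mu j^{1/s}}+|\mathcal I|\min\Big\{1,\frac{2\lambda}\mu\Big\}\lesssim\mu^{-s},\\
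\cM(\mu)&\le\sum_j\frac{\rho_j}{j^{-1/s}+\mu}+\frac{\sum_{j\in\mathcal I}\rho_j}{\lambda/2+\mu}\lesssim\mu^{s(p-1)-1}+\frac{\lambda^{1-a}}{\lambda+\mu}\lesssim\mu^{-a}.
\end{align*}
For $\mu>1$ both traces are $\lesssim1/\mu$.
These constants depend only on $K,s,a$, so Assumption \ref{as:cap} holds.

The slope has coordinates $b/\sqrt\lambda$ in the block $\mathcal I$, where $T$ is invertible.
Hence $\beta^*=T^{\theta-1/2}g$ with $\|g\|_K\le2^{|\theta-1/2|}\lambda^{-\theta}|b|$.
Moreover $L_C^{1/2}\beta^*=T_K^\theta L_C^{1/2}T^{-1/2}g$ and $\|L_C^{1/2}T^{-1/2}g\|_2=\|g\|_K$.
So Assumption \ref{as:source} holds as soon as
\[
|b|^2\le\Lambda:=\min\{\sigma^2,2^{-|2\theta-1|}R^2\}\lambda^{2\theta}.
\]
With $\hat b_j=\sqrt{q_j}\ip{\hat\beta}{\phi_j}_2$, both $2\|\hat\beta-\beta^*\|_C^2$ and $\lambda\|\hat\beta-\beta^*\|_K^2$ are at least $|\hat b-b|^2$.
It suffices to show $|\hat b-b|^2\gtrsim\Lambda$ with probability at least $1/7$ in some model of the family.
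By (\ref{eq:product}) and (\ref{eq:block}), either $w/n\gtrsim\Lambda$ or $w/(nmq_{j_0})\gtrsim1$.
In the first case, take $\Sigma=I$ and apply Proposition \ref{prop:known} with $f_j=\phi_j/\sqrt{q_j}$.

\emph{Step 2: the second case.}
Here we vary the covariance of $X$ and keep its cross-covariance with $Y$ fixed.
Let $\mathbf e$ be the unit vector of the coordinate $j_0$.
Let $\sum_{j\in\mathcal I}\alpha_j^2\le1/100$, and put
\[
y_\omega=(\omega_j\alpha_j)_{j\in\mathcal I},\qquad\Sigma_\omega=I+\mathbf ey_\omega^\top+y_\omega\mathbf e^\top,\qquad\nu=\sqrt{\Lambda/2}.
\]
Then $\|\Sigma_\omega-I\|\le1/5$.
Take $(V,Y)$ centered Gaussian and independent of $X^0$, with $\operatorname{Cov}V=\Sigma_\omega$, $\operatorname{Cov}(V,Y)=\nu\mathbf e$ and $\operatorname{Var}Y=\sigma^2$.
This is possible because $\Sigma_\omega-\nu^2\sigma^{-2}\mathbf e\mathbf e^\top\succeq I/4$.
Model (\ref{eq:model}) holds with $b_\omega=\nu\Sigma_\omega^{-1}\mathbf e$ and an independent error of variance at most $\sigma^2$.
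Also $|b_\omega-\nu\mathbf e|\le\nu/4$, so $|b_\omega|^2\le\Lambda$.

For $z=y_{\omega'}-y_\omega$ we have $\Sigma_\omega(b_\omega-b_{\omega'})=(\mathbf ez^\top+z\mathbf e^\top)b_{\omega'}$.
The right side has norm at least $\nu|z+z_{j_0}\mathbf e|-\nu|z|/2\ge\nu|z|/2$. Therefore
\begin{equation}\label{eq:sep}
|b_\omega-b_{\omega'}|\ge\nu|y_\omega-y_{\omega'}|/3.
\end{equation}

Let $\omega,\omega'$ differ only at $j$, and put $x_l=(\sqrt{q_l}\phi_l(t_i))_{i\le m}$, so that $|x_l|^2\lesssim mq_l$.
The law of $(t,X^0,Y)$ does not involve $\omega$.
Given these variables, $W$ is Gaussian with a mean free of $\omega$ and a covariance $\Omega_\omega\succeq H:=\tau^2I+x_jx_j^\top/4$.
Furthermore
\[
\Delta:=\Omega_\omega-\Omega_{\omega'}=\pm2\alpha_j(x_{j_0}x_j^\top+x_jx_{j_0}^\top).
\]
The sum of the two divergences between these conditional laws equals
\[
\tfrac12\Tr(\Omega_\omega^{-1}\Delta\Omega_{\omega'}^{-1}\Delta)\le\tfrac12\|H^{-1/2}\Delta H^{-1/2}\|_{\rm HS}^2\le8\alpha_j^2\frac{|x_{j_0}|^2}{\tau^2}\min\Big\{4,\frac{|x_j|^2}{\tau^2}\Big\}\lesssim\frac{\alpha_j^2mq_{j_0}}{w_j}.
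\]
Choose $\alpha_j^2=c'w_j/w$ with a small constant $c'\le1/100$.
Since $w\gtrsim nmq_{j_0}$, the divergence for $n$ curves is at most $1/2$.
Let $\hat\omega$ minimize $|\hat b-b_{\hat\omega}|$, so that $|\hat b-b_\omega|\ge|b_{\hat\omega}-b_\omega|/2$.
By Lemma \ref{lem:assouad} and (\ref{eq:sep}), for some $\omega$ we have $|\hat b-b_\omega|^2\gtrsim\nu^2c'\gtrsim\Lambda$ with probability at least $1/7$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:last}(b).}
Let $f$ be a unit eigenvector of $S$ in $\HK$, with eigenvalue $\rho=\|S\|>0$.
Take $\beta^*=0$ and $X=\sqrt xZf/\rho$, with $Z$ standard normal and error variances $\sigma^2,\tau^2$. Here
\[
x=\min\Big\{1,\ \frac{\rho^2\kappa_2^2}{\kappa_1^2},\ \frac1{2\sum_{k\le n}\gamma_k}\Big\}.
\]
Then $T=x\,f\otimes f$ and $C(t,t)\le\kappa_2^2$.
The variable $\ip{\cB_k}f_K$ contains the term $\varepsilon_k\ip{v_k}f_K$, which is uncorrelated with the rest and has variance at least $\sigma^2\tau^2\rho/m$.
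Also $\prod_{j=k+1}^n(1-\gamma_jx)\ge1/2$. By (\ref{eq:rec}),
\[
\E\|\beta_{n+1}\|_K^2\ge\E\ip{\beta_{n+1}}f_K^2\ge\frac{\sigma^2\tau^2\rho}{4m}\sum_{k\le n}\gamma_k^2.
\]
This is the first claim.
The second follows from $\|\beta_{n+1}\|_C^2=x\ip{\beta_{n+1}}f_K^2$ and
\[
\frac{\sum_{k\le n}\gamma_k^2}{\sum_{k\le n}\gamma_k}\ge\Big(\frac1n\sum_{k\le n}\gamma_k^2\Big)^{1/2}\ge\frac{\gamma_1}{\sqrt n}.
\]
\qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:moment}}

Apply Assumption \ref{as:kurt} to averages of $X$ over shrinking balls.
Lebesgue's differentiation theorem and Fatou's lemma give $\E X(t)^4\le c\kappa_2^4$ for almost every $t$. Put
\[
A_f=\ip fX_2^2,\qquad N_f=\frac3m\int_{\mathcal T}f(t)^2\big(X(t)^2+\tau^2\big)\,dt.
\]
Then $(\E A_f^2)^{1/2}\le\sqrt c\|f\|_C^2$.
Minkowski's inequality gives $(\E N_f^2)^{1/2}\le3(\sqrt c\kappa_2^2+\tau^2)\|f\|_2^2/m$.

Both $u$ and $v$ average at least $m/3$ terms.
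Given $X$, the variables $\ip fu_K$ and $\ip fv_K$ therefore have mean $\ip fX_2$ and variance at most $N_f$.
By conditional independence, the conditional expectations of the three quantities in the lemma are at most
\[
(\sigma^2+A_{f-\beta^*}+N_f)(A_h+N_h),\qquad(A_f+N_f)(A_h+N_h),\qquad N_f(A_h+N_h)+A_fN_h.
\]
Take expectations and apply the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma \ref{lem:ridge}}

Let $U:\HK\to\mathcal L^2$ be given by $Uf=L_C^{1/2}f$.
Then $U^*U=T$, $UU^*=T_K$ and $\beta_\lambda=(T+\lambda I)^{-1}U^*T_K^\theta g$.
It follows that $L_C^{1/2}(\beta_\lambda-\beta^*)=-\lambda(T_K+\lambda I)^{-1}T_K^\theta g$, which gives the first bound.
By polar decomposition, $\beta_\lambda=(T+\lambda I)^{-1}T^{\theta+1/2}g'$ with $\|g'\|_K\le R$, which gives the second.

For the third, bound an operator norm by the Hilbert--Schmidt norm, and use the identity
$x^{2\theta-1}=\pi^{-1}\sin(2\pi\theta)\int_0^\infty y^{2\theta-1}(x+y)^{-1}dy$. This yields
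\[
\|\beta_\lambda\|_2^2\le R^2\Tr[S(T+\lambda I)^{2\theta-1}]\le R^2\int_0^\infty y^{2\theta-1}\cM(\lambda+y)\,dy.
\]
The integral over $y\ge1$ is bounded, because $\cM(y)\le\kappa_1^2/y$ and $2\theta<1$.
The remaining part is at most $B\int_0^1y^{2\theta-1}(\lambda+y)^{-a}dy\lesssim1+\lambda^{2\theta-a}$, since $2\theta\ne a$. \qed

\subsection{Proof of Corollary \ref{cor:BM}}

For $f\in\mathcal L^2$ put $F(t)=\int_t^1y^\zeta f(y)\,dy$.
Then $\ip fX_2=\int_0^1F\,d\mathsf B$, so
\[
\|f\|_C=\|F\|_2,\qquad(L_Cf)(t)=t^\zeta\int_0^tF(y)\,dy.
\]

\emph{Upper bound.}
The eigenvalues of $L_K$ and $L_C$ are $O(j^{-4})$ and $O(j^{-2})$.
By the singular value inequality $s_{2j-1}(AA')\le s_j(A)s_j(A')$, those of $T$ are $O(j^{-6})$.
Hence $\cN(\lambda)\lesssim\lambda^{-1/6}$.

By (\ref{eq:basis}), $\cM(\lambda)=\int_0^1\sup_{\|f\|_\lambda\le1}f(t)^2\,dt$.
Fix $\chi\in C_c^\infty(1,2)$ with $\int\chi=1$ and $\int x\chi(x)\,dx=0$.
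For $t\le1/2$ and $0<h\le1/8$, Taylor's formula gives
\[
\Big|f(t)-\int f(t+hx)\chi(x)\,dx\Big|\lesssim h^{3/2}\|f''\|_2.
\]
Substituting $f(y)=-y^{-\zeta}F'(y)$ and integrating by parts, the integral is $\lesssim h^{-3/2}(t+h)^{-\zeta}\|F\|_2$ in absolute value.
For $t>1/2$ the same bounds hold with $t-hx$ in place of $t+hx$. Therefore
\[
\sup_{\|f\|_\lambda\le1}f(t)^2\lesssim h^3/\lambda+h^{-3}(t+h)^{-2\zeta}.
\]
For $\lambda\le1$ put $h_0=\lambda^{1/(2\zeta+6)}$ and choose $h=\frac18\lambda^{1/6}\max\{t,h_0\}^{-\zeta/3}\le h_0/8$.
The right side is then $\lesssim\lambda^{-1/2}\max\{t,h_0\}^{-\zeta}$.
Integration in $t$ gives $\cM(\lambda)\lesssim\lambda^{-a}$ with $a=\max\{\frac12,\frac{\zeta+1}{\zeta+3}\}$.
So $\lambda_*(C)\lesssim n^{-6/7}+(nm)^{-1/(1+a)}$, and Theorem \ref{thm:adaptive} gives the upper bound.

\emph{Lower bound.}
Let $0<h\le y\le1/2$.
Fix $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|_2=1$ and $\int\varphi=0$.
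For $0\le j<\lfloor y/h\rfloor$ put
\[
F_j(t)=h^{-1/2}\varphi\Big(\frac{t-y}h-j\Big),\qquad f_j(t)=-t^{-\zeta}F_j'(t).
\]
These functions have disjoint supports in $[y,2y]$, and the $f_j$ are orthonormal for $\|\cdot\|_C$.
Moreover $\|f_j\|_K^2\lesssim y^{-2\zeta}h^{-6}$ and, since $\int\varphi=0$, $\|L_Cf_j\|_2^2\lesssim y^{2\zeta}h^2$.
With $y=1/2$, the min--max principle shows that the eigenvalues of $T$ are $\gtrsim j^{-6}$.

Apply Proposition \ref{prop:known} with $\Lambda$ a small multiple of $y^{2\zeta}h^6$, so that $\|\beta^*\|_K\le R$.
The minimax risk is then at least a constant times
\[
\min\Big\{y^{2\zeta}h^6,\ \frac y{nh}\Big(1+\frac1{my^{2\zeta}h^2}\Big)\Big\}.
\]
Taking $y=1/2$ with $h=\frac12n^{-1/7}$ or $h=\frac12(nm)^{-1/9}$ gives $n^{-6/7}$ and $(nm)^{-2/3}$.
Taking $y=h=\frac12(nm)^{-1/(4\zeta+8)}$ gives $(nm)^{-(\zeta+3)/(2\zeta+4)}$. \qed

\end{document}
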